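# The square-root threshold for quasimonotone variational inequalities on bounded convex sets of $L^\infty$ and of $C^*$-algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities on arbitrary closed convex subsets $C$ of the unit ball of a Banach space. On that ball the operator is bounded by 1 and has a given concave modulus of continuity $\omega$. Either it is quasimonotone on $C$, or the dual problem is solvable. We ask when, for every $\varepsilon>0$, an $\varepsilon$-solution can be found with a number of evaluations bounded independently of the operator and of $C$. In infinite-dimensional spaces $L^\infty$ and $\mathcal C(\Omega)$ this is possible if and only if $\liminf_{t\to0}\omega(t)/\sqrt t=0$. For Hölder moduli in an infinite-dimensional $C^*$-algebra it is possible if and only if the exponent exceeds $1/2$. We also settle the Hölder case in every Banach lattice, and show that all moduli work exactly in the superreflexive spaces. The main tool is a nonlinear counterpart of Grothendieck's theorem. The bounds count only evaluations and are of Ramsey type.

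**MSC:** 47J20; 46B80; 90C60

**Keywords:** Variational inequalities; Nonreflexive Banach spaces; Quasimonotone; Modulus of continuity; Grothendieck's theorem

## 1 Introduction

Throughout, $\mathbb B$ is a real Banach space, not necessarily reflexive, and $\mathbb B^*$ is its dual. Complex spaces are regarded as real ones. We write $U_X$ for the closed unit ball of a space $X$, and $U=U_{\mathbb B}$. Given a nonempty closed convex set $C\subset U$ and an operator $T:U\to\mathbb B^*$, put
$$\operatorname{gap}(x)=\sup_{y\in C}\langle T(x),x-y\rangle ,\qquad x\in C. \tag{1}$$
The problem $VI(T,C)$ asks for a point of gap zero. A point of gap at most $\varepsilon$ is an *$\varepsilon$-solution*. The set of dual, or Minty, solutions is
$$S_D=\{x\in C:\langle T(y),y-x\rangle\ge0\text{ for all }y\in C\}.$$
We call $T$ *quasimonotone on $C$* if $\langle T(x),y-x\rangle>0$ implies $\langle T(y),y-x\rangle\ge0$ for $x,y\in C$.

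The double projection method of Solodov and Svaiter [1] separates the current iterate from the solutions by a hyperplane computed at a nearby point. Ye and He [2] showed that in finite dimensions $S_D\neq\emptyset$ suffices if all these hyperplanes are kept. Iusem and Nasri [3] and Zheng [4] moved such methods to Banach spaces by means of a Bregman function.

Our starting point is the set of hypotheses in [4]. There $C$ is an arbitrary closed convex set, $S_D\ne\emptyset$, and quasimonotonicity is imposed only on $C$. Uniform continuity, however, is imposed on bounded subsets of the whole space. We do not use the strong convergence asserted in [4, Theorem 4.3], whose proof takes the pairing of a bounded sequence with a weakly null one to tend to zero.

The Bregman function of [4] can exist only in a superreflexive space [5]. The rates of Nemirovski [6] and of Dang and Lan [7] also rest on a strongly convex function. The algorithm of Anagnostides, Farina, Sandholm and Zhang [8] avoids such a function, but its cost grows with the dimension. These results give no dimension-free bound for the supremum norm or the operator norm, although such bounds are classical for smooth convex minimization (see [9]).

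We therefore ask what the hypotheses on $T$ achieve without a Bregman function. Call a modulus of continuity $\omega$ *admissible* for $\mathbb B$ if the number of evaluations needed for an $\varepsilon$-solution is bounded in terms of $\mathbb B$, $\omega$ and $\varepsilon$ alone. Here $T$ is bounded by 1 and has modulus $\omega$ on $U$, and only one of the two conditions "quasimonotone on $C$" and "$S_D\ne\emptyset$" is assumed (Definition 2.1). Theorem 5.2 gives the following answers.

- In an infinite-dimensional space $\mathcal C(\Omega)$, in particular in $L^\infty[0,1]$, the modulus $\omega$ is admissible if and only if
$$\liminf_{t\to0}\frac{\omega(t)}{\sqrt t}=0. \tag{2}$$
In $L^\infty[0,1]$ the same condition decides whether approximate solutions always exist.
- In an infinite-dimensional $C^*$-algebra, $t^\nu$ is admissible if and only if $\nu>1/2$. The bound is the same for all $C^*$-algebras, so it is dimension-free for matrices with the operator norm.
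- In a Banach lattice, the set of admissible Hölder exponents is $(0,1]$, $(1/2,1]$ or empty.
- Every modulus is admissible if and only if $\mathbb B$ is superreflexive.

The main step is Theorem 4.1. By Grothendieck's theorem, a bounded linear map $f:\mathcal C(\Omega)\to L^1$ factors through a Hilbert space (see [10], also for $C^*$-algebras). Hence, for large $m$, any $2m$ points of the ball can be split into two halves whose averages have nearly the same image. We prove this conclusion for every bounded *nonlinear* map whose modulus satisfies (2). It is false for $\omega(t)=\sqrt t$.

Several results are related to this step. For Hilbert-valued maps the conclusion follows from Enflo's inequality for cubes (see [11]), which gives nothing for $L^1$-valued maps. The compactness theorems of Hájek and his coauthors for nonlinear maps on $\mathcal C(\Omega)$ assume a uniformly continuous derivative [12]. The recent concentration arguments of [13, 14] apply to every modulus, whereas our conclusion cannot. The exponent $1/2$ is familiar from the extension of Hölder maps [15, 16], and our counterexamples at that exponent use Minty's extension theorem. Other borrowed ideas are credited where they are used.

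## 2 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. Thus $\omega(\Lambda t)\le\Lambda\omega(t)$ for $\Lambda\ge1$. A map $f$ *has modulus* $\omega$ if $\|f(x)-f(y)\|\le\omega(\|x-y\|)$.

We write $\mathcal C(\Omega)$ for the real continuous functions on a compact Hausdorff space. Every space $L^\infty$ is of this form, and $\mathcal C(\Omega)^*$ is an $L^1$-space.

Put $[n]=\{1,\dots,n\}$. An *$m$-set* is a set of $m$ positive integers, and $A<B$ means $\max A<\min B$. For vectors $z_i$, let $z_A=|A|^{-1}\sum_{i\in A}z_i$.

**Definition 2.1**

(i) An *$\omega$-problem* is a pair $(T,C)$ such that $C\subset U$ is nonempty, closed and convex, $T:U\to U_{\mathbb B^*}$ has modulus $\omega$, and either $T$ is quasimonotone on $C$ or $S_D\neq\emptyset$.

(ii) A *method* knows $\mathbb B,C,\omega,\varepsilon$, evaluates $T$ at adaptively chosen points of $U$, and returns a point of $C$. It may be randomized. Only the evaluations are counted.

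(iii) The modulus $\omega$ is *admissible* for $\mathbb B$ if for every $\varepsilon>0$ there are an integer $k$ and a method that, on every $\omega$-problem, makes at most $k$ evaluations and returns an $\varepsilon$-solution with probability at least $1/2$.

**Definition 2.2** The triple $(\mathbb B,Y,\omega)$ has the *halving property* if for every $\eta>0$ there is $m_0$ with the following property. Whenever $m\ge m_0$, $f:U\to U_Y$ has modulus $\omega$, and $z_1,\dots,z_{2m}\in U$, there is a partition of $[2m]$ into $m$-sets $A,B$ with $\|f(z_A)-f(z_B)\|\le\eta$.

Two conditions will take the place of the Bregman function.

- (A1) The triple $(\mathbb B,\mathbb B^*,\omega)$ has the halving property.
- (A2) There are a uniformly convex space $Z$ and an injection $J:U_{\mathbb B^*}\to U_Z$ such that $J$ and $J^{-1}$ are uniformly continuous.

We say that $\mathbb B$ *contains $\ell_1^n$ uniformly* if for every $n$ there are $e_1,\dots,e_n\in\mathbb B$ such that, for all scalars $a_i$,
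$$\tfrac12\sum|a_i|\le\Big\|\sum a_ie_i\Big\|\le\sum|a_i|. \tag{3}$$
A space has *type $p$* if $\mathbb E\|\sum\pm x_i\|\le c(\sum\|x_i\|^p)^{1/p}$ for independent uniform signs and some constant $c$.

**Lemma 2.1**

(i) *If $\mathbb B$ does not contain $\ell_1^n$ uniformly, then $\mathbb B$ and $\mathbb B^*$ have type $p$ for some $p>1$.*

(ii) *A superreflexive space has type $p$ for some $p>1$, and its dual has an equivalent uniformly convex norm.*

(iii) *If $\mathbb B$ is not superreflexive, then for every $n$ there are $e_1,\dots,e_n\in U$ and $\phi_1,\dots,\phi_n\in2U_{\mathbb B^*}$ with $\phi_i(e_j)=1$ for $i\le j$ and $\phi_i(e_j)=0$ for $i>j$.*

*Proof* These are theorems of Giesy, Pisier, Enflo and James; see [17, Chapter 13] and [18]. □

A Banach lattice is *$p$-convex* if $\|(\sum|x_i|^p)^{1/p}\|\le K(\sum\|x_i\|^p)^{1/p}$ for some $K\ge1$. It is *$q$-concave* if the reverse inequality holds, up to a constant, with exponent $q$.

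**Lemma 2.2** *Let $\mathbb B$ be a Banach lattice.*

(i) *If $\mathbb B$ is $p$-convex with $1<p<\infty$, then $\mathbb B^*$ is $p/(p-1)$-concave. If $\mathbb B$ is also $q$-concave for some $q<\infty$, then it has an equivalent uniformly convex norm.*

(ii) *If $\mathbb B$ is not $q$-concave for any $q<\infty$, then it contains $\ell_1^n$ uniformly.*

(iii) *If $\mathbb B$ is not $p$-convex for any $p>1$, then for every $n$ there are $e_1,\dots,e_n$ satisfying (3) and a linear map $\pi:\mathbb B\to\ell_1^n$ with $\|\pi\|\le2$ and $\pi(\sum a_ie_i)=a$.*

*Proof* For (i) see [19, 1.d.4 and 1.f.1]. By [19, 1.f.7 and 1.f.12], the lattice in (ii) contains almost isometric copies of every $\ell_\infty^{N}$, and $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$.

In (iii), the same theorems give disjoint positive vectors $e_i$ satisfying (3). Choose a positive functional $\phi$ with $\|\phi\|\le2$ and $\phi(e_i)\ge1$ for all $i$. The formulas $\phi_i(x)=\sup_k\phi(x\wedge ke_i)$, $x\geq0$, define positive functionals with $\sum\phi_i\le\phi$. Take $\pi(x)=(\phi_i(x)/\phi(e_i))_i$. □

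**Lemma 2.3** *Let $Y$ be an $L^1$-space, the dual of a $C^*$-algebra, or a $q$-concave lattice with $q<\infty$. For $1<r\le2$ there are a uniformly convex space $Z$, a map $J:U_Y\to U_Z$ and $c>0$ with*
$$c^{-1}\|y-y'\|\le\|Jy-Jy'\|\le c\|y-y'\|^{1/r}.$$
*In the first two cases, $c$ and a modulus of convexity of $Z$ can be chosen to depend only on $r$.*

*Proof* In the first two cases use the Mazur map from $L^1$ to $L^r$. The dual of a $C^*$-algebra is a noncommutative $L^1$-space. The estimates in that setting are due to Ricard [20]; for the uniform convexity of $L^r$ see [21].

For a lattice, map $y$ to $\operatorname{sgn}(y)|y|^{1/r}$ in the $r$-convexification of $Y$ [19, 1.d]. The two estimates follow from their scalar versions and Hölder's inequality for lattices. The convexification is $r$-convex and $rq$-concave. Renorm it by Lemma 2.2(i) and rescale. □

The next lemma is due to James.

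**Lemma 2.4** *Let $Z$ be uniformly convex and $0<\delta\le1$. There is an integer $R$, depending only on $\delta$ and the modulus of convexity $\delta_Z$, for which no $u_1,\dots,u_R\in U_Z$, $\phi_1,\dots,\phi_R\in U_{Z^*}$ and $c\in\mathbb R$ satisfy*
$$\phi_i(u_j)\ge c+\delta\quad(i\le j),\qquad \phi_i(u_j)\le c\quad(i>j).$$

*Proof* Suppose such an array exists with $R=2^h$. The averages of the $u_j$ over two adjacent blocks of indices are at distance at least $\delta$. By induction, averages over dyadic blocks of length $2^l$ have norm at most $(1-\delta_Z(\delta))^l$. The two halves of $[R]$ then give $\delta\le2(1-\delta_Z(\delta))^{h-1}$, which fails for large $h$. □

We also need a mean that hardly changes when one of many independent variables is revealed. In $L^1$ the expectation does not have this property, so we use a trimmed mean there.

**Lemma 2.5** *Let $Y$ be uniformly convex or an $L^1$-space. To each $U_Y$-valued random vector $F$ with finitely many values one can assign $\beta(F)\in Y$, depending only on the law of $F$, so that the following hold.*

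(i) *$\beta(y)=y$ for constant $y$, and $\|\beta(F)-\beta(F')\|\le2\,\mathbb E\|F-F'\|$.*

(ii) *If $F$ is a symmetric function of $n\ge M$ independent, identically distributed, finitely valued variables $\xi_1,\dots,\xi_n$, then*
$$\mathbb E\|\beta(F\mid\xi_1)-\beta(F)\|\le\kappa_M .$$

*Here $\beta(F\mid\xi_1)$ is $\beta$ applied to the conditional law, and $\kappa_M\to0$. For $L^1$ one may take $\kappa_M=64/\sqrt M$. In the uniformly convex case $\kappa_M$ depends only on $M$ and the modulus of convexity.*

*Proof* Let $Y$ be uniformly convex, and take $\beta=\mathbb E$. The squared norm is uniformly convex on $U_Y$. So for $\delta>0$ there is $\gamma>0$ such that
$$\|y\|^2\ge\|x\|^2+\langle x^*,y-x\rangle+\gamma\,\mathbf 1_{\{\|y-x\|\ge\delta\}}$$
for $x,y\in U_Y$ and every subgradient $x^*$ of the squared norm at $x$.

Apply this to the martingale $\mathbb E(F\mid\xi_1,\dots,\xi_j)$, with differences $d_j$. We obtain $\sum_j\mathbb P(\|d_j\|\ge\delta)\le1/\gamma$. Hence $\mathbb E\|d_j\|\le\delta+2/(\gamma M)$ for some $j$. Since $\mathbb E(d_j\mid\xi_j)=\mathbb E(F\mid\xi_j)-\mathbb EF$, symmetry gives (ii).

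For $L^1$, put $\varphi(p)=\min\{1,\max\{0,2p-\frac12\}\}$. For a real random variable $F$ define
$$\beta(F)=\int_{\mathbb R}\big[\varphi(\mathbb P(F>t))-\mathbf 1_{\{t<0\}}\big]\,dt,$$
and apply this formula pointwise to $L^1$-valued $F$. Part (i) holds because $\varphi$ is 2-Lipschitz and fixes $0$ and $1$.

For real $F$ and fixed $t$, let $p=\mathbb P(F>t)$ and $p_j=\mathbb P(F>t\mid\xi_j)$. The variables $p_j-p$ are projections of $\mathbf 1_{\{F>t\}}-p$ onto mutually orthogonal subspaces. By symmetry,
$$\mathbb E(p_1-p)^2\le p(1-p)/M .$$
If $\frac18\le p\le\frac78$, this gives $\mathbb E|\varphi(p_1)-\varphi(p)|\le2\sqrt{p(1-p)/M}$. For other $p$ we have $\varphi(p_1)=\varphi(p)$ unless $|p_1-p|>\frac18$, and Chebyshev's inequality applies. In both cases
$$\mathbb E|\varphi(p_1)-\varphi(p)|\le64\,p(1-p)/\sqrt M .$$
Since $\int p(1-p)\,dt\le\mathbb E|F|$, integration in $t$ and then over the underlying measure space proves (ii). □

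The last two lemmas serve the counterexamples.

**Lemma 2.6** *Let $(e_i)$ be a finite or infinite sequence satisfying (3). There is a map $\pi:\mathbb B\to U_{\ell_1}$, with coordinates indexed like $(e_i)$, such that*
$$\|\pi(x)-\pi(y)\|_1\le3\|x-y\|^{1/2}$$
*and $\pi(\sum\lambda_ie_i)=\lambda$ for every probability vector $\lambda$.*

*Proof* The map $\sum\lambda_ie_i\mapsto(\sqrt{\lambda_i})\in\ell_2$ is $\frac12$-Hölder with constant $\sqrt2$. By Minty's theorem [15], a Hilbert-valued $\frac12$-Hölder map on a subset of a metric space extends to the whole space with the same constant. Extend it, project onto $U_{\ell_2}$, and square the coordinates. The last operation is 2-Lipschitz from $U_{\ell_2}$ to $U_{\ell_1}$. □

**Lemma 2.7** *Let $Y$ have type $p>1$. There is $c$ such that, for every $n$, every sufficiently long sequence in $2U_Y$ has a subsequence $\phi_1,\dots,\phi_n$ with*
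$$\Big\|\sum_{l=1}^q(\phi_{a_l}-\phi_{b_l})\Big\|\le cq^{1/p}\qquad\text{whenever }a_1<b_1<\dots<a_q<b_q .$$

*Proof* We follow Brunel and Sucheston [22]. Write $d_l=\phi_{a_l}-\phi_{b_l}$. Ramsey's theorem gives a subsequence of length $n(n+1)$ on which, for each $q\le n$ and $\rho\in\{-1,0,1\}^q$, the number $\|\sum\rho_ld_l\|$ varies by at most 1 with the indices. Divide this subsequence into $n$ blocks of length $n+1$.

Fix signs $\rho_l$ and a set $G\subset[q]$. Place the $l$th pair in the $l$th block. For $l\notin G$, average over the $n$ consecutive pairs of that block. These averages telescope and have total norm at most 4. Therefore, for all choices of indices,
$$\Big\|\sum_{l\in G}\rho_ld_l\Big\|\le\Big\|\sum_l\rho_ld_l\Big\|+6 .$$
Taking for $G$ the positive and then the negative signs gives $\|\sum d_l\|\le2\|\sum\rho_ld_l\|+12$. Now average over $\rho$ and keep the first $n$ terms of the subsequence. □

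## 3 Algorithm and feasibility analysis

As in [1, 2], the algorithm cuts at trial points and keeps its cuts. It tests averages of the iterates, and it tries each direction found at one average at all later averages.

**Algorithm 3.1** Fix $\varepsilon>0$, $\alpha\in(0,1]$ and an integer $m\ge1$. Put $C_1=C$ and $j=1$.

Step 1. If $C_j=\emptyset$, go to Step 4. Otherwise choose any $z_j\in C_j$.

Step 2. For every $m$-set $A$ with $\max A=j$, evaluate $T(z_A)$. If $\operatorname{gap}(z_A)\le\varepsilon$, return $z_A$. Otherwise choose $s_A\in C$ with
$$\langle T(z_A),z_A-s_A\rangle>\varepsilon. \tag{4}$$

Step 3. For all $m$-sets $A<B$ with $\max B=j$, evaluate $T$ at
$$y_{A,B}=(1-\alpha)z_B+\alpha s_A .$$
Let $C_{j+1}$ consist of the points $x\in C_j$ that satisfy $\langle T(y_{A,B}),x-y_{A,B}\rangle\le0$ for all these pairs. Increase $j$ by one and go to Step 1.

Step 4. List all trial points from Step 3 as $y_1,\dots,y_l$, and put $a_i(x)=\max\{0,\langle T(y_i),x-y_i\rangle\}$. Return a point $x$ of their convex hull with
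$$\sum_ia_i(x)(x-y_i)=0. \tag{5}$$

The next lemma is a computational form of an observation of Aussel and Hadjisavvas [23].

**Lemma 3.1** *On an $\omega$-problem, Algorithm 3.1 is well defined, and any point that it returns is an $\varepsilon$-solution.*

*Proof* Only Step 4 needs an argument. We have $S_D\subset C_j$ for all $j$. If Step 4 is reached, then $S_D=\emptyset$, so $T$ is quasimonotone on $C$. Moreover, $\sum a_i>0$ on $C$. Brouwer's theorem for the map $x\mapsto\sum a_i(x)y_i/\sum a_i(x)$ gives a solution of (5).

Let $y\in C$ and $x_t=x+t(y-x)$. For small $t>0$ and every $i$ with $a_i(x)>0$, we have $\langle T(y_i),x_t-y_i\rangle>0$. Hence $\langle T(x_t),x_t-y_i\rangle\ge0$. Summing with weights $a_i(x)$ and using (5) gives $\langle T(x_t),y-x\rangle\ge0$. Letting $t\to0$ shows that $x$ is an exact solution. □

## 4 The convergence of the algorithm

We first prove the halving property. The radial retraction of $\mathbb B$ onto $U$ is 2-Lipschitz. Every $f:U\to U_Y$ with modulus $\omega$ therefore extends to a map $\mathbb B\to U_Y$ with modulus $2\omega$.

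The following lemma combines three devices. A random step of length $\theta$ is truncated, as in classical proofs of Grothendieck's inequality [10], into a part of norm $O(\theta^2)$ and a remainder. The remainder is hidden in a noise made of many independent remainders. Finally, we move along a path whose velocity is independent of its position, as in the Maurey–Pisier proof of Gaussian concentration [24]. The total cost is of order $\omega(\theta^2)/\theta$, which explains (2).

**Lemma 4.1** *Let $\mathbb B$ be $\mathcal C(\Omega)$ or a $C^*$-algebra, let $Y$ be as in Lemma 2.5, and let $\omega$ satisfy (2). For every $\eta>0$ there is $m_0$, depending only on $\eta$, $\omega$ and $(\kappa_M)$, with the following property. Suppose that $m\ge m_0$, that $f:\mathbb B\to U_Y$ has modulus $2\omega$, and that*
$$x(\lambda)=x_0+\frac1m\sum_{i=1}^m\lambda_ih_i,\qquad x_0\in\mathbb B,\quad h_i\in U.$$
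*Then, for $\lambda$ uniform on $[-1,1]^m$,*
$$\mathbb E\|f(x(\lambda))-f(x(-\lambda))\|\le\eta .$$

*Proof* Fix $a\in(0,1]$ and integers $R\ge2$ and $M\ge1$. Put $\theta=2/R$ and $\tau=\theta^2/a$, and assume $m\ge4M^2$.

*Truncation.* For $\sigma\in\{-1,1\}^m$ let $c(\sigma)=m^{-1}\sum\sigma_ih_i$. Write $c=c_1+\mathrm i\,c_2$ with $c_1,c_2$ self-adjoint; in $\mathcal C(\Omega)$ we have $c_2=0$. The function
$$\psi(t)=\operatorname{sgn}(t)\max\{|t|-\tau,0\}$$
satisfies $|t-\psi(t)|\le\tau$ and $|\psi(t)|\le t^2/(4\tau)$. Using the functional calculus, define
$$w(\sigma)=\psi(\theta c_1(\sigma))+\mathrm i\,\psi(\theta c_2(\sigma)).$$
Then
$$\|\theta c(\sigma)-w(\sigma)\|\le2\tau. \tag{6}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform sign vectors, and let $W_n=\sum_{j\le n}w(\xi_j)$. We claim that
$$\mathbb E\|W_n\|\le a\qquad(n\le2M). \tag{7}$$
Let $\Xi$ be the $n\times m$ matrix with rows $\xi_j$, and let $\Gamma=\Xi\Xi^{\mathsf T}/m$. Then $\mathbb E\|\Gamma-I\|_{HS}^2=n(n-1)/m\le1$, so $\mathbb E\|\Gamma\|\le2$.

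Let $g_i$ be the self-adjoint part of $h_i$. The real matrix $m\|\Gamma\|I-\Xi^{\mathsf T}\Xi$ is positive semidefinite. Hence, in the order of the algebra,
$$\sum_{j\le n}c_1(\xi_j)^2=\frac1{m^2}\sum_{i,l}(\Xi^{\mathsf T}\Xi)_{il}\,g_ig_l\le\frac{\|\Gamma\|}m\sum_ig_i^2 .$$
The right side has norm at most $\|\Gamma\|$. We also have
$$\pm\sum_j\psi(\theta c_1(\xi_j))\le\frac{\theta^2}{4\tau}\sum_jc_1(\xi_j)^2 .$$
The same estimates hold for $c_2$. Thus $\|W_n\|\le a\|\Gamma\|/2$, which proves (7).

*Smoothing.* With $\beta$ from Lemma 2.5, define
$$f_n(x)=\beta\big(f(x+W_n)\big),\qquad \tilde f=\frac1M\sum_{n=M}^{2M-1}f_n .$$
By Lemma 2.5(i), $\tilde f$ has modulus $4\omega$. The same lemma, (7) and the concavity of $\omega$ give
$$\|\tilde f(x)-f(x)\|\le4\omega(a)\qquad(x\in\mathbb B). \tag{8}$$
For fixed $x$ we have
$$f_n(x+w(\sigma))=\beta\big(f(x+W_{n+1})\mid\xi_{n+1}=\sigma\big).$$
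Lemma 2.5(ii) therefore yields $\mathbb E_\sigma\|f_n(x+w(\sigma))-f_{n+1}(x)\|\le\kappa_M$ for uniform $\sigma$ and $n\ge M$. Average over $n$. The differences $f_{n+1}(x)-f_n(x)$ telescope, and $\|f_{2M}(x)-f_M(x)\|\le4$. Consequently,
$$\mathbb E_\sigma\|\tilde f(x+w(\sigma))-\tilde f(x)\|\le\kappa_M+\frac4M\qquad(x\in\mathbb B). \tag{9}$$

*The path.* Let $\chi$ be the 4-periodic function equal to $|s|-1$ on $[-2,2]$, and apply it to vectors coordinatewise. Note that $\chi(s\pm2)=-\chi(s)$. Let $\zeta$ be uniform on $(\mathbb R/4\mathbb Z)^m$, and let $\rho$ be an independent uniform sign vector. Put
$$\zeta^t=\zeta+t\theta\rho,\qquad x^t=x(\chi(\zeta^t)),\qquad t=0,\dots,R .$$
Then $(x^0,x^R)$ has the law of $(x(\lambda),x(-\lambda))$.

Each $\zeta^t$ is uniform and independent of $\rho$. The vector $\sigma^t=(\chi'(\zeta^t_i)\rho_i)_i$ is therefore a uniform sign vector independent of $\zeta^t$, and hence of $x^t$. Write
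$$x^{t+1}-x^t=\theta c(\sigma^t)+e^t .$$
Coordinate $i$ contributes to $e^t$ only if its step crosses a corner of $\chi$. This has probability at most $\theta/2$, and the contribution has norm at most $2\theta/m$. Hence $\mathbb E\|e^t\|\le\theta^2$. By (6),
$$\mathbb E\|x^{t+1}-x^t-w(\sigma^t)\|\le2\tau+\theta^2\le\frac{12}{aR^2}.$$
Combining this with (9) and the concavity of $\omega$, we obtain
$$\mathbb E\|\tilde f(x^{t+1})-\tilde f(x^t)\|\le\frac{48}a\,\omega(R^{-2})+\kappa_M+\frac4M .$$
Sum over $t$ and use (8) at both ends:
$$\mathbb E\|f(x^R)-f(x^0)\|\le8\omega(a)+\frac{48}a\,R\,\omega(R^{-2})+R\Big(\kappa_M+\frac4M\Big). \tag{10}$$

If $0<s<1$ and $R=\lceil s^{-1/2}\rceil$, then $R\,\omega(R^{-2})\le2\omega(s)/\sqrt s$. By (2), we can choose first $a$, then $R$, and then $M$ so that each term of (10) is at most $\eta/3$. Take $m_0=4M^2$. □

**Theorem 4.1** *Let $\mathbb B$ be $\mathcal C(\Omega)$, a $C^*$-algebra, or a $p$-convex Banach lattice with $1<p<\infty$. Let $Y$ be an $L^1$-space or uniformly convex. If $\omega$ satisfies (2), then $(\mathbb B,Y,\omega)$ has the halving property. For the first two kinds of space $\mathbb B$, the integer $m_0$ depends only on $\eta$, $\omega$ and $(\kappa_M)$.*

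*Proof* Extend $f$ to $\mathbb B$ with modulus $2\omega$.

*Case 1: $\mathbb B$ is $\mathcal C(\Omega)$ or a $C^*$-algebra.* Define $x(\lambda)$ with $x_0=z_{[2m]}$ and $h_i=(z_{2i}-z_{2i-1})/2$. For a sign vector $\lambda$, the points $x(\lambda)$ and $x(-\lambda)$ are the averages over complementary $m$-sets. It remains to pass from the solid cube to its vertices.

Fix an odd integer $\ell\ge3$, and let $\delta=\ell^{-1/2}$. Put $V=(-1+\delta,1-\delta)$ and $V'=[-1,1]\setminus V$. Choose independent pairs $(\lambda_i,t_i)$ uniformly from
$$(V\times\{0\})\cup(V'\times[\ell]),$$
with respect to length times counting measure. Then
$$\mathbb E(1-|\lambda_i|)\le\delta+\frac1{\delta\ell}=2\delta. \tag{11}$$

Put $\lambda^0=\lambda$. For $j\in[\ell]$, obtain $\lambda^j$ from $\lambda^{j-1}$ by changing the signs of the coordinates in $G_j=\{i:t_i\in\{0,j\}\}$. Each coordinate changes sign once or $\ell$ times, so $\lambda^\ell=-\lambda$.

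Condition on $G_j$ and on the pairs $(\lambda_i,t_i)$ with $i\notin G_j$. The variables $\lambda_i$, $i\in G_j$, are then independent and uniform on $[-1,1]$. So are the variables $\lambda_i^{j-1}$, $i\in G_j$, because $\lambda_i^{j-1}$ equals $\lambda_i$ on $V'$ and $(-1)^{j-1}\lambda_i$ on $V$.

Apply Lemma 4.1 with accuracy $\eta/(2\ell)$, absorbing the other coordinates into $x_0$ and replacing their $h_i$ by zero. For large $m$ this gives
$$\mathbb E\|f(x(\lambda^j))-f(x(\lambda^{j-1}))\|\le\frac\eta{2\ell}.$$
Sum over $j$ and round $\lambda$ to its sign vector. By (11),
$$\mathbb E\|f(x(\operatorname{sgn}\lambda))-f(x(-\operatorname{sgn}\lambda))\|\le\frac\eta2+4\omega(2\delta).$$
This is at most $\eta$ if $\ell$ was chosen large enough.

*Case 2: $\mathbb B$ is a $p$-convex lattice with constant $K$.* Let
$$u=\Big(\frac1{2m}\sum|z_i|^p\Big)^{1/p},$$
so that $\|u\|\le K$. We may assume $u\ne0$. Choose $\Lambda\ge1$ with $4\omega(2K\Lambda^{1-p})\le\eta/2$.

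By Kakutani's theorem [19, 1.b.6], the ideal generated by $u$, normed to have unit ball $[-\Lambda u,\Lambda u]$, is a space $\mathcal C(\Omega)$. On this space $f$ has modulus $2\Lambda K\omega$, which satisfies (2). The vectors $z_i'=(z_i\wedge\Lambda u)\vee(-\Lambda u)$ lie in its unit ball. For large $m$, independently of $\Omega$, Case 1 gives a partition with $\|f(z_A')-f(z_B')\|\le\eta/2$.

The pointwise inequality $|z_i-z_i'|\le|z_i|^p(\Lambda u)^{1-p}$ yields
$$\frac1m\sum_i|z_i-z_i'|\le2\Lambda^{1-p}u .$$
Thus $\|z_A-z_A'\|$ and $\|z_B-z_B'\|$ are at most $2K\Lambda^{1-p}$, and $\|f(z_A)-f(z_B)\|\le\eta$. □

*Remark 4.1* The theorem fails for $\omega(t)=\sqrt t$. Take $\mathbb B=\ell_\infty$, $z_i=e_i$ as in (3), and $f=\pi/3$ from Lemma 2.6. Then $\|f(z_A)-f(z_B)\|_1=2/3$ for every partition.

The halving property compares interleaved sets, whereas the algorithm needs successive ones. The next proof is a finite version of the argument for Kalton's property $\mathcal Q$ [25].

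**Lemma 4.2** *Assume (A1) and (A2). For every $\eta>0$ there are $m$ and a function $N(\cdot)$ with the following property. If $T:U\to U_{\mathbb B^*}$ has modulus $\omega$ and $z_1,\dots,z_{N(n)}\in U$, then some $n$-set $H\subset[N(n)]$ satisfies*
$$\big|\langle T(z_A),z_A-u\rangle-\langle T(z_B),z_B-u\rangle\big|\le2\eta \tag{12}$$
*for all $m$-sets $A<B$ in $H$ and all $u\in U$.*

*Proof* Choose $\eta_1\in(0,1]$ so that $\|Jy-Jy'\|\le3\eta_1$ implies $\|y-y'\|\le\eta$. Put $\Phi(A)=J(T(z_A))$. By (A1) and the uniform continuity of $J$, we can fix $m$, independently of $T$ and the $z_i$, so that every $2m$-set splits into two $m$-sets whose images under $\Phi$ are within $\eta_1$.

Put $\delta=\eta_1/(4m^2+1)$ and take $R$ from Lemma 2.4. For $A<B$ choose $\phi_{A,B}\in U_{Z^*}$ with
$$\phi_{A,B}(\Phi(A)-\Phi(B))=\|\Phi(A)-\Phi(B)\| .$$
For an $m$-set $E$ disjoint from $A\cup B$, the *pattern* of $(A,B,E)$ is the set of positions that $E$ occupies in $A\cup B\cup E$.

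If $N(n)$ is large enough, Ramsey's theorem gives a set $H'$ with at least $(m+1)(n+1)+3m+2R$ elements in which the following hold.

(a) The numbers $\langle T(z_A),z_A\rangle$ lie in one interval of length $\eta$.

(b) All $2m$-sets have a splitting as above that uses the same positions.

(c) For each pattern $P$, the numbers $\phi_{A,B}(\Phi(E))$ lie in one interval $[v_P,v_P+\delta]$.

Suppose that $P$ and $P'$ differ by exchanging an element of $A\cup B$ with an adjacent element of $E$. Place the other $3m-2$ elements in $H'$ so as to leave $2R$ consecutive elements $t_1<\dots<t_{2R}$ of $H'$ at the location of this pair. Give the first element of the pair the value $t_{2i-1}$ and the second the value $t_{2j}$.

The functional then depends only on $i$, and the vector only on $j$. One pattern occurs for $i\le j$ and the other for $i>j$. Lemma 2.4, applied to the functionals or to their negatives, shows that $|v_P-v_{P'}|\le2\delta$. Any two patterns are joined by at most $2m^2$ exchanges. Hence all the numbers in (c) differ by at most $(4m^2+1)\delta=\eta_1$.

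Choose an $n$-set $H\subset H'$, leaving at least $m$ elements of $H'$ before it, after it, and between any two of its elements. Let $A<B$ lie in $H$. By (b), there are $m$-sets $E,E'\subset H'\setminus H$ with
$$\|\Phi(A)-\Phi(E)\|\le\eta_1,\qquad\|\Phi(B)-\Phi(E')\|\le\eta_1 .$$
Therefore
$$\|\Phi(A)-\Phi(B)\|\le2\eta_1+\phi_{A,B}(\Phi(E)-\Phi(E'))\le3\eta_1 .$$
It follows that $\|T(z_A)-T(z_B)\|\le\eta$. Together with (a), this proves (12). □

**Theorem 4.2** *Assume (A1) and (A2), and let $\varepsilon>0$. There are $\alpha$, $m$ and $N$ such that, on every $\omega$-problem, Algorithm 3.1 returns an $\varepsilon$-solution after at most $N^m+N^{2m}$ evaluations.*

*Proof* Choose $\alpha\in(0,1]$ with $\omega(2\alpha)\le\varepsilon/4$, and put $\eta=\alpha\varepsilon/8$. Take $m$ and $N(\cdot)$ from Lemma 4.2, and set $N=N(m+N(2m))$.

Suppose that $N$ iterations are completed without stopping. Lemma 4.2 gives a set $H$ of size $m+N(2m)$ on which (12) holds. Let $A$ consist of its first $m$ elements, and put $s=s_A$.

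Apply Lemma 4.2 again, now to the points $(1-\alpha)z_i+\alpha s$ with $i\in H\setminus A$. We obtain $m$-sets $A<B<E$ in $H$ such that $y=y_{A,B}$ and $y'=y_{A,E}$ satisfy
$$\langle T(y'),z_E-y'\rangle\le\langle T(y),z_E-y\rangle+2\eta .$$
The cut at $y$ was made before any $z_i$ with $i\in E$ was chosen. Hence $\langle T(y),z_E-y\rangle\le0$. Since $z_E-y'=\alpha(z_E-s)$, it follows that
$$\langle T(y'),z_E-s\rangle\le2\eta/\alpha .$$
Now $\|z_E-y'\|\le2\alpha$ and $\|z_E-s\|\le2$. Using the modulus of $T$ and then (12) for $A<E$, we obtain
$$\langle T(z_A),z_A-s\rangle\le\frac{2\eta}\alpha+2\omega(2\alpha)+2\eta\le\varepsilon .$$
This contradicts (4). So the algorithm stops within $N$ iterations, which use at most $N^m+N^{2m}$ evaluations. Lemma 3.1 completes the proof. □

**Theorem 4.3** *The conclusion of Theorem 4.2 holds in each of the following cases.*

(i) *$\mathbb B=\mathcal C(\Omega)$ and $\omega$ satisfies (2).*

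(ii) *$\mathbb B$ is a $C^*$-algebra and $\omega(t)=t^\nu$ with $1/2<\nu\le1$.*

(iii) *$\mathbb B$ is a $p$-convex lattice with $1<p<\infty$, and $\omega(t)=t^\nu$ with $1/2<\nu\le1$.*

(iv) *$\mathbb B$ is superreflexive and $\omega$ is arbitrary.*

*In (i) and (ii) the bound depends only on $\omega$ and $\varepsilon$.*

*Proof* In (i)–(iii), condition (A2) follows from Lemmas 2.2 and 2.3. In (i), condition (A1) is Theorem 4.1 with $Y=\mathbb B^*$.

In (ii) and (iii), take $J$ from Lemma 2.3 with $1<r<2\nu$. If $f:U\to U_{\mathbb B^*}$ has modulus $t^\nu$, then $J\circ f$ has modulus $ct^{\nu/r}$, which satisfies (2). Theorem 4.1 with $Y=Z$ and the lower estimate for $J$ give (A1). In (i) and (ii), none of the constants depends on the space.

In (iv), Lemma 2.1(ii) gives (A2). Applying type $p$ to the vectors $z_{2i}-z_{2i-1}$ gives a partition with $\|z_A-z_B\|\le2cm^{1/p-1}$. This implies (A1). □

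Case (iv) is the range in which Bregman methods are already available. We include it to complete the classification.

## 5 Sharpness of the continuity condition

The next proof hides a chain that is revealed one link per evaluation, in the manner of Nemirovski and Yudin [26]. The operator combines a triangular matrix like that of Gossez [27] with the discrete Skorokhod reflection, also known as the Lindley recursion.

**Theorem 5.1** *The modulus $\omega$ is not admissible for $\mathbb B$ in each of the following cases.*

(a) *$\mathbb B$ contains $\ell_1^n$ uniformly and (2) fails.*

(b) *$\mathbb B$ is a Banach lattice that is not $p$-convex for any $p>1$, and $\omega$ is arbitrary.*

(c) *$\mathbb B$ is not superreflexive, $\mathbb B^*$ has type $p>1$, and $\omega(t)=t^{1-1/p}$.*

*This remains true for the subclass of problems in which $C$ is a simplex, $T$ is monotone on $C$, and $S_D\ne\emptyset$.*

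*Proof* For $\lambda\in\mathbb R^n$ write $\lambda(I)=\sum_{i\in I}\lambda_i$.

*The data.* For each $n$ we choose vectors $e_1,\dots,e_n\in U$, a map $\pi:U\to\mathbb R^n$, and a functional $\phi_I$ for each interval $I\subset[n]$. They will satisfy
$$\|\phi_I\|\le4,\qquad\phi_I(e_i)=\mathbf 1_I(i),\qquad\pi\Big(\sum\lambda_ie_i\Big)=\lambda$$
for every probability vector $\lambda$. Put $C=\operatorname{conv}\{e_1,\dots,e_n\}$.

In (a) use Lemma 2.6, and in (b) use Lemma 2.2(iii). The functionals come from the Hahn–Banach theorem. In both cases $\|\pi(x)\|_1\le2$ on $U$.

In (c), take a long array from Lemma 2.1(iii) and pass to a subarray of length $n+1$ by Lemma 2.7. For every $I\subset[n]$ put $\phi_I=\sum_{i\in I}(\phi_i-\phi_{i+1})$, and let $\pi(x)_i=\phi_{\{i\}}(x)$. Then
$$\|\phi_I\|\le cq^{1/p}\quad\text{if }I\text{ is a union of }q\text{ intervals}. \tag{13}$$

In all three cases, for each $\gamma>0$ there is $Q(\gamma)\ge1$, independent of $n$, with the following property:

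$(*)$ For $x\in U$, at most $Q(\gamma)$ members of any family of disjoint intervals satisfy $|\pi(x)(I)|>\gamma/2$.

In (a) and (b) this follows from the $\ell_1$ bound. In (c), if $q$ such intervals give values of the same sign, then (13) yields $q\gamma/2\le cq^{1/p}$, which bounds $q$.

*The operator.* Given $k$, put
$$N=k+1,\qquad\gamma=\frac1{4N},\qquad b=\lceil4N^2Q(\gamma)\rceil,\qquad n=b^N .$$
Let $I_0=[n]$. For $j\in[N]$, divide $I_{j-1}$ into $b$ equal intervals and choose $I_j$ uniformly among them. Let $e_*$ be the vertex indexed by the singleton $I_N$.

For $\lambda\in\mathbb R^n$ put $w_0=0$, and define $w_j,P_j\ge0$ by
$$w_j-P_j=w_{j-1}+\gamma-\lambda(I_{j-1}\setminus I_j),\qquad w_jP_j=0. \tag{14}$$
With $L_j=\sum_{i\le j}P_i$, summation and induction give
$$w_j=L_j+\gamma j-\lambda(I_0\setminus I_j),\qquad L_j=\max_{0\le i\le j}\big(\lambda(I_0\setminus I_i)-\gamma i\big). \tag{15}$$
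Define
$$T(x)=-\sum_{j=1}^NP_j(\pi(x))\,\phi_{I_j}.$$

*Monotonicity and the gap.* Let $\Delta$ denote the difference of a quantity between two points $x$ and $x'$. On $C$ we have $\lambda(I_j)=1+w_j-L_j-\gamma j$. Complementarity gives $\Delta P_j\,\Delta w_j\le0$. Hence, for $x,x'\in C$,
$$\langle T(x)-T(x'),x-x'\rangle=\sum_j\Delta P_j(\Delta L_j-\Delta w_j)\ge\frac12(\Delta L_N)^2+\frac12\sum_j(\Delta P_j)^2\ge0 .$$
Similarly,
$$\langle T(x),x-e_*\rangle=\sum_jP_j(L_j+\gamma j)\ge\frac12L_N^2 .$$
Thus $e_*\in S_D$. If $\lambda(I_N)\le\gamma/2$, then (15) gives $L_N\ge1-\gamma/2-\gamma N\ge1/2$. Therefore
$$x\in C,\quad\pi(x)(I_N)\le\gamma/2\quad\Longrightarrow\quad\operatorname{gap}(x)\ge1/8. \tag{16}$$

*Continuity.* From (14),
$$|\Delta w_j|+|\Delta P_j|\le|\Delta w_{j-1}|+|\Delta\lambda(I_{j-1}\setminus I_j)| .$$
Hence $\sum_j|\Delta P_j|\le\|\Delta\lambda\|_1$. Also $P_j(0)=0$. In (a) and (b) it follows that $\|T\|\le8$ on $U$, and that $T$ has modulus $12\sqrt t$ and $8t$, respectively.

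In (c), formula (15) gives $L_N\le8$ on $U$, so $\|T\|\le32$. For $x,x'\in U$ put $D_j=\Delta L_j$ and $d=8\|x-x'\|$. Then $|D_j|\le d$ and $\sum_j|D_j-D_{j-1}|\le16$. With $I_{N+1}=\emptyset$, summation by parts gives
$$T(x)-T(x')=-\sum_{j=1}^ND_j\,\phi_{I_j\setminus I_{j+1}} .$$
For $t>0$, let $q(t)$ be the number of maximal runs in $\{j:D_j>t\}$. Then $\int_0^dq(t)\,dt\le16$. Each run corresponds to at most two intervals of $[n]$. By (13) and Hölder's inequality, the positive parts of the $D_j$ contribute a vector of norm at most
$$c\int_0^d(2q(t))^{1/p}\,dt\le32c\,d^{1-1/p}.$$
The negative parts are treated in the same way.

In (a), $\omega(t)/\sqrt t$ is bounded away from zero on $(0,2]$. In (b), so is $\omega(t)/t$, by concavity. In all three cases there is therefore $c_0>0$, independent of $k$ and of the chain, such that $(c_0T,C)$ is an $\omega$-problem.

*The information available.* Consider a method making $k$ evaluations. Run it with the $t$th query $x_t$ answered by
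$$-c_0\sum_{j\le t}P_j(\pi(x_t))\,\phi_{I_j},$$
and call its output $x_N$. The $t$th answer depends only on $x_t$ and $I_1,\dots,I_t$. Thus $x_t$ depends only on the method's random choices and on $I_1,\dots,I_{t-1}$.

Given these, each $I_j$ with $j\ge t$ is uniform among at least $b$ disjoint intervals. By $(*)$, with probability at least $1-N^2Q(\gamma)/b\ge3/4$,
$$|\pi(x_t)(I_j)|\le\gamma/2\qquad(1\le t\le j\le N).$$
On this event, (14) gives $P_j(\pi(x_t))=0$ for $j>t$. The run is then the true run on $c_0T$, and by (16) its output has gap at least $c_0/8$.

So for some chain the method finds a $(c_0/9)$-solution with probability at most $1/4$. Since $k$ was arbitrary, $\omega$ is not admissible. □

*Example 5.1* Suppose that $\mathbb B$ contains an isomorphic copy of $\ell_1$. By James's distortion theorem it contains an infinite sequence $(e_i)$ satisfying (3). Let $C$ be its closed convex hull, and take $\pi$ from Lemma 2.6. Choose $\phi_j\in2U_{\mathbb B^*}$ with $\phi_j(e_i)=\mathbf 1_{\{i>j\}}$, and put
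$$T(x)=-\sum_j\pi(x)_j\,\phi_j .$$
This operator is bounded and $\frac12$-Hölder on $\mathbb B$. For $x=\sum\lambda_ie_i$ and $x'=\sum\lambda_i'e_i$ in $C$,
$$\langle T(x)-T(x'),x-x'\rangle=\frac12\sum_j(\lambda_j-\lambda_j')^2,\qquad
\lim_{l\to\infty}\langle T(x),x-e_l\rangle=\sum_j\lambda_j\sum_{i\le j}\lambda_i\ge\frac12 .$$
Thus $T$ is monotone on $C$, but every point of $C$ has gap at least $1/2$.

We now combine the two directions.

**Theorem 5.2** *Let admissibility be as in Definition 2.1, and let $0<\nu\le1$.*

(i) *For an infinite-dimensional space $\mathcal C(\Omega)$, a modulus $\omega$ is admissible if and only if $\liminf_{t\to0}\omega(t)/\sqrt t=0$. If the space contains $\ell_1$, as $L^\infty[0,1]$, $\ell_\infty$ and $\mathcal C[0,1]$ do, then this condition holds if and only if every $\omega$-problem has an $\varepsilon$-solution for every $\varepsilon>0$.*

(ii) *For an infinite-dimensional $C^*$-algebra, $t^\nu$ is admissible if and only if $\nu>1/2$.*

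(iii) *For a Banach lattice, exactly one of the following occurs.*

- *It is $p$-convex for some $p>1$ and $q$-concave for some $q<\infty$. Then every modulus is admissible.*
- *It is $p$-convex for some $p>1$ and $q$-concave for no $q<\infty$. Then $t^\nu$ is admissible if and only if $\nu>1/2$.*
- *It is $p$-convex for no $p>1$. Then no modulus is admissible.*

(iv) *For an arbitrary Banach space, every modulus is admissible if and only if the space is superreflexive.*

*Proof* All assertions of admissibility follow from Theorem 4.3 and Lemma 2.2(i). Admissibility implies the existence of $\varepsilon$-solutions.

The spaces in (i) and (ii) contain the space of null sequences isometrically, so they contain $\ell_1^n$ uniformly. Theorem 5.1(a) gives the negative assertions there. If (2) fails and the space contains $\ell_1$, a small positive multiple of the operator in Example 5.1 gives an $\omega$-problem whose gap is bounded away from zero.

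The negative assertions in (iii) follow from Lemma 2.2(ii) and Theorem 5.1(a) and (b).

For (iv), let $\mathbb B$ fail to be superreflexive. If it contains $\ell_1^n$ uniformly, then $\sqrt t$ is not admissible by Theorem 5.1(a). Otherwise Lemma 2.1(i) and Theorem 5.1(c) give a Hölder modulus that is not admissible. □

*Remark 5.1* Algorithm 3.1 evaluates $T$ only in $C$, yet its success depends on the continuity of $T$ outside $C$. The operators in Theorem 5.1(a) and Example 5.1 are Lipschitz on $C$ with an absolute constant. The assumption of [4] that $T$ is uniformly continuous on bounded subsets of the whole space therefore carries real information, and in $L^\infty$ condition (2) says exactly how much of it is needed.

## 6 Conclusion

For variational inequalities on bounded convex sets that are quasimonotone or have a dual solution, uniform continuity on a surrounding ball always gives uniform evaluation bounds exactly when the space is superreflexive. In infinite-dimensional spaces $L^\infty$ and $\mathcal C(\Omega)$, such bounds hold precisely for the moduli satisfying (2). The same threshold, on the Hölder scale, holds in infinite-dimensional $C^*$-algebras and in the middle class of Banach lattices.

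These results concern the gap, not strong convergence of the iterates. The bounds come from Ramsey's theorem and are far too large for computation. We have not determined their optimal growth, nor the behavior of general $C^*$-algebras and lattices for moduli such as $\sqrt t/\log(1/t)$ near zero.
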